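# No Schedule Replaces the Spectral Update: Worst-Case Lower Bounds for Entrywise and Row–Column Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-free spectral optimizers can match AdamW even when AdamW is retuned for each horizon. We ask whether a better schedule, or a better Adam-like rule, could remove the advantage of the spectral update. We study all optimizers that start from a constant matrix and use entrywise operations, row and column statistics, and arbitrarily tuned scalars. These include AdamW, Lion, Adafactor and L-BFGS.

Consider spectrally $L$-smooth losses on sufficiently wide $r\times n$ matrices, with initial gap $\Delta$, Frobenius gradient variance $\sigma^2$, and $L\Delta/\varepsilon^2$ at least polylogarithmic in $r$. To reach nuclear-norm gradient $\varepsilon$, every such optimizer needs
$$\widetilde\Omega\big(r^{3/4}L\Delta\,\varepsilon^{-2}+r^{3/2}L\Delta\sigma^2\varepsilon^{-4}\big)$$
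queries in the worst case. Horizon-free spectral descent needs only $O(L\Delta\varepsilon^{-2}+rL\Delta\sigma^2\varepsilon^{-4})$. Our bound is tight up to powers of $\log r$ when $\sigma=0$ and function values are available, and when $\sigma\ge\varepsilon$. For $\sigma>0$ and polynomially wider matrices, it extends to every randomized algorithm with bounded queries that is not told the layout of the matrix. We also give a least-squares problem on which a schedule-free spectral run with constant hyperparameters has error $O(\log T/T)$, while every optimizer in our class stalls for $\sqrt r$ steps.

## 1 Introduction

An optimizer can gain from knowing the training horizon, which lets it tune a schedule. It can also gain from knowing that its parameters form a matrix. AdamW with cosine decay uses the first kind of knowledge. Spectral descent and Muon [2, 3] use the second, by stepping along the polar factor of the gradient or momentum.

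Apte et al. [1] set these two advantages against each other. They combine a spectral update with Schedule-Free (SF) averaging [4], and find that one horizon-free configuration is competitive with AdamW tuned per horizon. Their analysis, like those in [5, 6], gives upper bounds for the spectral method. It leaves open whether a suitably tuned entrywise method could have the same guarantee.

Existing separations concern particular update rules. Tao et al. [7] separate Muon from SGD with and without momentum. Ma et al. [8] separate it from gradient descent and from Adam with its momentum switched off. To our knowledge, no earlier separation covers AdamW under arbitrary schedules, or covers entrywise and row–column methods as a class. We therefore ask:

*How close can an optimizer come to spectral descent if it may tune every scalar to the problem and the horizon, but treats the matrix only through its entries, rows and columns?*

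We call such methods *pooling optimizers* (Definition 2.1). Write $\kappa=L\Delta/\varepsilon^2$. Our contributions are as follows.

- **A lower bound for the whole class.** If $\kappa\gtrsim\log^4r$ and $n\ge r^{3/2}\kappa$, one nonconvex instance is hard for all pooling optimizers (Theorem 2.1). Relative to spectral descent, they lose a factor $\widetilde\Omega(r^{3/4})$ without noise and $\widetilde\Omega(r^{1/2})$ with noise.
- **Matching algorithms.** Both exponents are optimal, for $\sigma=0$ with function values and for $\sigma\ge\varepsilon$ respectively (Theorem 2.2). The factor $r$ suggested by comparison with SGD thus overstates the advantage of the spectral update.
- **An information-theoretic version.** With any positive noise and polynomially more columns, the lower bound holds for arbitrary bounded-query algorithms that see the weights in an unknown order (Theorem 2.3).
- **A separation for schedule-free training.** On an $r\times2r$ least-squares problem, SF spectral descent with $\beta=1$, no momentum, and decay at the fast iterate is polynomially faster than every pooling optimizer (Section 3).

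| Queries needed | $\sigma=0$ | $\sigma\ge\varepsilon$ |
|---|---|---|
| Spectral descent (known) | $O(\kappa)$ | $O(r\,\kappa\sigma^2/\varepsilon^2)$ |
| **Best pooling optimizer (this work)** | $\widetilde\Theta(r^{3/4}\kappa)$ | $\widetilde\Theta(r^{3/2}\kappa\sigma^2/\varepsilon^2)$ |
| Standard SGD bound | $O(r\kappa)$ | $O(r^2\kappa\sigma^2/\varepsilon^2)$ |

Our lower bounds build on Nesterov's chain quadratic [9], the zero-chains of Carmon et al. [10], and the rarely informative oracle of Arjevani et al. [11]. In place of coordinates that remain zero, we track entries that remain equal. Equitable partitions come from color refinement [12], and hiding a partition by random relabeling is familiar from symmetry-gap arguments [13].

## 2 The Cost of Ignoring Matrix Structure

Let $f:\mathbb R^{r\times n}\to\mathbb R$ with $r\le n$, and let $\|\cdot\|_*$ be the nuclear norm. We use the spectral smoothness and noise conditions of [1, Appendix C].

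**Assumption 2.1 (Spectral smoothness).** For all $U,V$, we have $\|\nabla f(U)-\nabla f(V)\|_*\le L\|U-V\|_{\rm op}$. Also $f(0)-\inf f\le\Delta$.

**Assumption 2.2 (Noise).** A query at $W$ returns, using fresh randomness, a matrix $G$ with $\mathbb EG=\nabla f(W)$ and $\mathbb E\|G-\nabla f(W)\|_F^2\le\sigma^2$.

The goal is to output $W$ with $\mathbb E\|\nabla f(W)\|_*\le\varepsilon$. We assume $\kappa\ge1$.

We first recall the known guarantee for spectral descent [1, 5, 6]. Take $S$ steps $W\leftarrow W-\eta\operatorname{polar}(\bar G)$, where $\bar G$ averages $M$ samples. The descent inequality gives
$$\frac1S\sum_{t}\mathbb E\|\nabla f(W_t)\|_*\le\frac{\Delta}{\eta S}+\frac{L\eta}2+2\sigma\sqrt{r/M}.$$
With $\eta=\varepsilon/2L$, $S=\lceil4\kappa\rceil$ and $M=1+\lceil64r\sigma^2/\varepsilon^2\rceil$, the number of queries is
$$O\big(\kappa+r\kappa\sigma^2/\varepsilon^2\big).\tag{1}$$
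Running this for $\varepsilon=2^{-i}\sqrt{L\Delta}$, $i=0,1,\dots$, gives one horizon-free method that satisfies (1) at every accuracy.

### 2.1 Pooling Optimizers

Partition the entries of an $r\times n$ matrix into classes. The *profile* of a row or column records how many of its entries belong to each class. The partition is *equitable* if any two entries of one class lie in rows with the same profile and in columns with the same profile.

**Definition 2.1 (Pooling optimizer).** An optimizer is *pooling* if the following holds for every equitable partition. Whenever all gradients received so far are constant on each class, so is the next query or output.

The first query must therefore be a constant matrix, such as zero. Being constant on classes is preserved by:

1. applying one function entrywise to several matrices;
2. replacing each entry by a symmetric function of its row, of its column, or of the whole matrix;
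3. taking linear combinations.

The functions and coefficients may depend on the horizon, on random seeds, and on complete knowledge of $f$. From a constant initialization, the class thus contains AdamW, SF-AdamW, Lion, Adafactor, and alternating row and column normalization, under every schedule and every form of weight averaging. It also contains methods that stay in the span of their gradients, such as conjugate gradients and L-BFGS. Muon and Shampoo are outside the class, because they multiply matrices.

### 2.2 Lower and Upper Bounds

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 2.1 (Lower bound for pooling optimizers).** Let $r\ge16$ be a power of two, $\kappa\ge C\log^4r$, $n\ge r^{3/2}\kappa$ and $\sigma\ge0$. There are a function and an oracle satisfying Assumptions 2.1–2.2 on which every pooling optimizer making
$$T\le\frac{c\,\kappa}{\log^4r}\Big(r^{3/4}+r^{3/2}\frac{\sigma^2}{\varepsilon^2}\Big)\tag{2}$$
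queries outputs $W$ with $\mathbb E\|\nabla f(W)\|_*>\varepsilon$.

The construction uses the fact that a rank-one sign matrix and a Hadamard-type sign matrix can have the same row and column statistics. Spectral smoothness allows large curvature along the first and only small curvature along the second. We arrange for both to receive equal gradients, so that a pooling optimizer must move them together.

A decrease of order $\varepsilon^2/L$, which spectral descent obtains in one step, then takes about $\sqrt r$ stages. Each stage can be made to cost $r^{1/4}$ exact queries, or $r\sigma^2/\varepsilon^2$ noisy ones.

**Theorem 2.2 (Matching upper bounds).** Let $r\ge2$. Under Assumptions 2.1–2.2, there are pooling optimizers that reach $\mathbb E\|\nabla f(W)\|_*\le\varepsilon$ using:

1. $O(r^{3/4}\kappa\log r)$ evaluations of $f$ and $\nabla f$, when both are exact;
2. $O\big(r^{3/2}\kappa(1+\sigma^2/\varepsilon^2)\big)$ stochastic gradients.

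Both operate on the flattened vector. Definition 2.1 places no limit on the use of function values, so Theorem 2.1 applies to both.

**Remark 1 (Square matrices).** The hard instance can be padded with zero rows. The partitions in the proof stay equitable if the new entries are put in new classes according to the profile of their column. Gradients and noise still occupy $r$ rows, so (1) is unchanged. On $d\times d$ matrices with $C\log^4 d\le\kappa\le d/64$, this gives separations of $(d/\kappa)^{1/2}$ without noise and $(d/\kappa)^{1/3}$ with noise, up to logarithms.

### 2.3 Random Initialization and Arbitrary Computation

Random initialization breaks exact equalities between entries. The next theorem shows that this does not rescue an optimizer that treats the weights as a vector. Call an algorithm *shape-blind* if it exchanges vectors in $\mathbb R^{rn}$ with the gradient oracle through a fixed, uniformly random permutation of the entries that it is not told.

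**Theorem 2.3 (Lower bound for shape-blind algorithms).** Let $r$ and $\kappa$ be as in Theorem 2.1, and let $\sigma,R>0$. Suppose $n$ exceeds a fixed polynomial in $r,\kappa,\sigma/\varepsilon,\varepsilon/\sigma$ and $RL/\varepsilon$. Then the conclusion of Theorem 2.1 holds for all randomized shape-blind algorithms whose queries and output have Frobenius norm at most $R$.

## 3 One Schedule-Free Run Against All Tuned Schedules

The same mechanism appears in least squares, where we can compare the loss at the returned iterate. Consider the iteration of [1] with decay at the fast iterate, no momentum, and the endpoint $\beta=1$ of the SF family:
$$Z_{t+1}=(1-\eta\lambda)Z_t-\eta\operatorname{polar}(\nabla f(X_t)),\qquad X_{t+1}=\frac{tX_t+Z_{t+1}}{t+1},\qquad X_1=Z_1=0.\tag{3}$$
Weight decay makes a spectral step a Frank–Wolfe step [6]. The following lemma adapts the usual Frank–Wolfe argument to (3).

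**Lemma 3.1 (Anytime rate).** Let $f$ be convex and spectrally $L$-smooth, with a minimizer satisfying $\|W^\star\|_{\rm op}\le1/\lambda$. If $0<\eta\lambda\le1$, then for every $T\ge1$,
$$f(X_T)-f(W^\star)\le\frac{11L\log(eT)}{\eta\lambda^3T}.$$

**Theorem 3.1 (Least squares).** Let $r$ and $k\le r/2$ be powers of two. There is a least-squares loss on $\mathbb R^{r\times2r}$ with $L=8$, $f(0)=1/2$, and a zero $W^\star$ with $\|W^\star\|_{\rm op}=\sqrt2$, with the following property. After at most $k$ exact queries, every pooling optimizer outputs $W$ with
$$f(W)\ge\frac{r}{8k^2+2r}.$$

For $r$ a power of four, take $k=\sqrt r$. Every pooling optimizer then has loss at least $1/10$ at all horizons up to $\sqrt r$. Iteration (3), with fixed $\eta$ and $\lambda=1/\sqrt2$, has loss $O(\log T/T)$ independently of $r$.

The order $\min\{1,r/k^2\}$ is optimal. Nesterov's accelerated method is pooling and attains it, since $\|W^\star\|_F^2\le r\|W^\star\|_{\rm op}^2$.

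## 4 Limitations

These are worst-case results under spectral smoothness, with constants that we have not optimized. They do not predict the size of the gap on a language model. The nonconvex bounds need wide matrices, and the noisy oracle uses rare large values. We do not determine the exact complexity for $0<\sigma<\varepsilon$, or without function values at $\sigma=0$. Random initialization is covered for shape-blind methods but not for row–column methods. The spectral upper bounds use the exact polar factor, without the row normalization of NorMuon.

## 5 Conclusion

Under spectral smoothness, no tuning lets an entrywise or row–column optimizer in our class match the worst-case guarantee of horizon-free spectral descent. For nonconvex stationarity on wide matrices, the unavoidable factor relative to (1) is $r^{3/4}$ without noise and $r^{1/2}$ when $\sigma\ge\varepsilon$, up to logarithms. It remains open how this factor falls when an optimizer may also use a few matrix–vector products per step.

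---

# Technical Appendices

- Appendix A embeds scalar coordinates in a matrix.
- Appendix B proves the least-squares results.
- Appendix C proves the nonconvex lower bounds.
- Appendix D proves the upper bounds.

Norms without a subscript are Euclidean or Frobenius.

## A Reusable Constructions

Put $\delta=r^{-1/2}$. Let $k\le r/2$ be a power of two and let $N$ be a multiple of $r$. We take $N=r$ except in Appendix C.4.

Reserve disjoint sets of columns, called *groups*. A group $A$ has *mass* $\mu_A\in\{1,1/k\}$ and consists of $\mu_AN$ columns. It carries a matrix $E_A$ that is $\pm1$ on these columns and zero elsewhere. There are two kinds.

- A **stiff** group has $E_A=uv_A^\top$. Here $u\in\{\pm1\}^r$ is common to all stiff groups, and both $u$ and $v_A$ sum to zero.
- A **spread** group has mass one. Its $E_A$ consists of $N/r$ copies of $\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$, where $H$ is a Hadamard matrix of order $r/2$.

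Every row and every column of each $E_A$ sums to zero.

Identify a vector $z=(z_A)$ with the matrix $\sum_Az_AE_A/\sqrt{rN}$, whose squared Frobenius norm is $\sum_A\mu_Az_A^2$. The orthogonal projection $z(W)$ of $W$ onto these matrices has coordinates
$$z_A(W)=\frac{\langle E_A,W\rangle}{\mu_A\sqrt{rN}}.$$
Our losses have the form $f(W)=F(z(W))$. Thus $\nabla f(W)$ has coordinates $\partial_AF/\mu_A$.

Let $s$ collect the spread coordinates, and define the Hilbert norm
$$\|z\|_\circ^2=\sum_{A\text{ stiff}}\mu_Az_A^2+\delta^2\|s\|^2.\tag{4}$$

**Lemma A.1 (Norms).** For $z=z(W)$, each of the two terms in (4) is at most $\|W\|_{\rm op}^2$. Hence, if $F$ is $\Lambda$-smooth for $\|\cdot\|_\circ$, then $f$ is spectrally $2\Lambda$-smooth. Moreover,
$$\|\nabla f\|_*\ge\sqrt{r/2}\,\|\nabla_sF\|.$$

*Proof.* For stiff $A$ we have $\sqrt{\mu_A}z_A=\hat u^\top W\hat v_A$, where hats denote normalization. The $\hat v_A$ are orthonormal, so the first term is at most $\|W^\top\hat u\|^2$. The second is at most $\|W\|_F^2/r$. Smoothness follows from
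$$\langle\nabla f(U)-\nabla f(V),W\rangle\le\Lambda\|z(U-V)\|_\circ\|z(W)\|_\circ.$$
All spread groups have the same $E_AE_A^\top$, of operator norm $2N$. For a unit vector $\alpha$, the matrix $V=\sum_{A\text{ spread}}\alpha_AE_A$ therefore has $\|V\|_{\rm op}=\sqrt{2N}$. Also $\langle\nabla f,V\rangle=\sqrt{rN}\langle\nabla_sF,\alpha\rangle$. Duality gives the last claim. ∎

Declare some groups *idle* and divide the others into *bundles*. The associated *tie space* $\mathcal Z$ consists of those $z$ that vanish on idle groups and are constant on each bundle.

The associated partition of the entries has two classes per bundle, one for each sign of $E_A$. One further class contains all idle and unreserved columns.

**Lemma A.2 (Ties persist).** If all gradients received by a pooling optimizer lie in a tie space $\mathcal Z$, then its next query or output $W$ satisfies $z(W)\in\mathcal Z$.

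*Proof.* All rows have the same profile. All columns in a bundle have $r/2$ entries of each sign, and all remaining columns lie entirely in the last class. So the partition is equitable.

Elements of $\mathcal Z$ are constant on its classes, hence so is $W$. If $W$ takes the values $w_+$ and $w_-$ on a bundle, then $z_A(W)=\sqrt{rN}(w_+-w_-)/2$ for every group $A$ in it. For idle $A$ we have $z_A(W)=0$, because $E_A$ sums to zero. ∎

Finally, for $p\in\{k,k+1\}$ and $y_0=0$, define the chain quadratic
$$Q(y_1,\dots,y_p)=\frac1{2k}\sum_{l=1}^p(y_l-y_{l-1})^2.$$
Expanding the squares and using Cauchy–Schwarz gives
$$2Q\le\frac4k\sum_l y_l^2,\qquad\max_ly_l^2\le2kp\,Q.\tag{5}$$
If $y_t=\dots=y_p$, then $\partial Q/\partial y_l=0$ for all $l>t$.

## B Least Squares

**Proof of Theorem 3.1.** Use one spread coordinate $s$, and stiff coordinates $y_1,\dots,y_k$ of mass $1/k$ with mean $\bar y$. These occupy $2r$ columns. Set
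$$F=\tfrac12\big(\delta(s+\bar y)-1\big)^2+Q(y).$$
By (5) and Lemma A.1, the Hessian form in a direction $W$ is at most $2\delta^2s^2+\frac6k\sum_l y_l^2\le8\|W\|_{\rm op}^2$. The form is positive semidefinite, so Cauchy–Schwarz gives $L=8$. The point $s=\sqrt r$, $y=0$ is a zero and has operator norm $\sqrt2$.

Let $\mathcal Z_0=\{0\}$, and let $\mathcal Z_t=\{y_t=\dots=y_k=s\}$ for $1\le t\le k$. The first term of $F$ contributes equally to every coordinate of $\nabla f$. Therefore $\nabla f(\mathcal Z_t)\subset\mathcal Z_{t+1}$ for $t<k$.

By Lemma A.2, the output after at most $k$ queries has $s=y_k$. Then (5) gives $Q\ge(s+\bar y)^2/(8k^2)$, so
$$F\ge\min_x\Big[\frac{(x-1)^2}2+\frac{rx^2}{8k^2}\Big]=\frac r{8k^2+2r}.\qquad∎$$

**Proof of Lemma 3.1.** Put $a=\eta\lambda$, $R=1/\lambda$, and
$$V_t=-R\operatorname{polar}(\nabla f(X_t)),\qquad U_t=X_t+\frac{1-a}{at}Z_t.$$
Then $(t+1)U_{t+1}=tU_t+V_t$. All four sequences lie in the spectral ball of radius $R$, and
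$$d_t:=\|U_t-X_t\|_{\rm op}\le\min\{2R,\ R/(at)\}.$$
Since $\langle\nabla f(X_t),V_t-W^\star\rangle\le0$, we have $\langle\nabla f(U_t),V_t-W^\star\rangle\le2LR^2/(at)$. With $e_t=f(U_t)-f(W^\star)$, smoothness and convexity give
$$(t+1)e_{t+1}\le te_t+\frac{2LR^2}{at}+\frac{2LR^2}{t+1}.$$
As $e_1\le LR^2/2$, summing gives $e_T\le4.5\,LR^2\log(eT)/(aT)$.

Finally, $\|\nabla f(U_T)\|_*^2\le2Le_T$ implies $f(X_T)-f(W^\star)\le2e_T+Ld_T^2$. The claim follows from $d_T^2\le2R^2/(aT)$. ∎

## C Nonconvex Lower Bounds

Let $B=2^p$ and $k$ be the largest powers of two not exceeding $\sqrt r$ and $r^{1/4}$ respectively. The instance has $J=KB$ stages, arranged in $K$ blocks of length $B$.

### C.1 A chain with a small gradient

A standard zero-chain of length $B$ can have gradient norm of order $\sqrt B$. That is too large here, since smoothness turns a large spread gradient into a large initial gap. We instead select the active link by a smooth binary search.

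Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Fix a small constant $\gamma\in(0,1]$, chosen below.

One block has variables $g_0,\dots,g_B$ and $o_1,\dots,o_B$. For $1\le i\le B$, define
$$m_i=o_i+\tanh g_i,\qquad a_i=h\Big(\sum_{i<l\le B}m_l^2\Big),$$
$$\ell_i=h(g_{i-1})(1+\tanh m_i)+\gamma a_i(1+\tanh g_i)\in[0,4].$$

Let $D_0=4$ and $D_\nu=2D_{\nu-1}+2^\nu+2$. Define $\Phi_I$ for dyadic intervals $I\subset\{1,\dots,B\}$, starting from $\Phi_{\{i\}}=\ell_i$. If $|I|=2^\nu>1$, let $I^-$ and $I^+$ be its left and right halves, let $v=\max I^-$, and set
$$\Phi_I=(1-\theta_v)\Phi_{I^-}+\theta_v(\Phi_{I^+}+D_{\nu-1})+\rho_\nu(g_v),\tag{6}$$
where
$$\theta_v=h\Big(\frac{g_v-1}{2^\nu}\Big),\qquad\rho_\nu(x)=\int_0^xh(t)\,h(2^\nu+2-t)\,dt.$$
By induction, $0\le\Phi_I\le D_\nu\le C(\nu+1)2^\nu$.

Put $\psi(x)=\int_0^xh(|t|-3)\,dt$ and $g^-=(\max\{-g_i,0\})_{i=1}^B$. The block function is
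$$P=\Phi_{\{1,\dots,B\}}+\gamma\sum_{i=1}^B\big[a_i\psi(o_i)+(1-a_i)\psi(m_i)\big]+1-\sqrt{1+\|g^-\|^2}.\tag{7}$$
The middle term keeps the gradient from vanishing when some $o_i$ is large. The last term does so when some $g_i$ is negative.

Let $\mathcal P(g_1,\dots,g_J,o_1,\dots,o_J)$ be the sum of $K$ block functions. Each block uses the last $g$-variable of the preceding block as its $g_0$. The first block has $g_0=2$.

**Lemma C.1 (Properties of the chain).** There are absolute constants $\gamma,c_1>0$ such that:

1. $\|\nabla_gP\|\le Cp^2$, the gradient $\nabla P$ is $Cp^2$-Lipschitz, and $P\le CpB+\sum_i|o_i|$.
2. If $g_J\le1$, then $\|\nabla_g\mathcal P\|\ge c_1$.
3. Suppose $g_l=0$ for $l\ge j$ and $o_l=0$ for $l>j$. Then $\partial_{g_j}\mathcal P=\partial_{o_j}\mathcal P$, and both partial derivatives vanish at all later stages. If also $o_j=0$, their common value at stage $j$ lies in $[0,1]$.

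*Proof.* **Part 1.** The coordinatewise map $(g,o)\mapsto m$ and the function $x\mapsto h(\|x\|^2)$ have first and second derivatives bounded independently of the dimension. Hence so do $a_i$ and $\ell_i$.

Let $M_1(\nu)$ and $M_2(\nu)$ be the suprema of the first and second derivatives of $\Phi_I$ over $|I|=2^\nu$. Differentiating (6) gives
$$M_1(\nu)\le M_1(\nu-1)+C2^{-\nu}D_{\nu-1}+1,$$
$$M_2(\nu)\le M_2(\nu-1)+C2^{-\nu}M_1(\nu-1)+C4^{-\nu}D_{\nu-1}+C.$$
So both are at most $C(\nu+1)^2$.

Write the sum in (7) as
$$\sum_i\psi(o_i)+\sum_i(1-a_i)R_i,\qquad R_i=\psi(m_i)-\psi(o_i).$$
The first sum does not involve $g$ and has a bounded diagonal Hessian. Next, $|R_i|\le1$, and $R_i=0$ when $|m_i|\le2$. So $(1-a_i)R_i$ is supported in the closed set
$$\Big\{|m_i|\ge2,\ \sum_{l>i}m_l^2\le1\Big\}.\tag{8}$$
These sets are disjoint. The second sum is therefore locally a single term, with bounded first and second derivatives.

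The last term of (7) has a bounded, Lipschitz gradient. The upper bound on $P$ follows from $|\psi(x)|\le|x|$.

**Part 2.** Unrolling (6) gives
$$\nabla_g\Phi=\sum_iw_i\nabla_g\ell_i+\sum_{|I|>1}w_I\Big[\frac{d\theta_v}{dg_v}(\Phi_{I^+}+D_{\nu-1}-\Phi_{I^-})+\rho_\nu'(g_v)\Big]e_v.$$
Here $w_I$ is the product of the factors $\theta$ or $1-\theta$ on the path from the root to $I$, and $w_i=w_{\{i\}}$. The $w_i$ sum to one, and every bracket is nonnegative.

On the coordinates $g_1,\dots,g_B$ of any block, write $\nabla_g\mathcal P=U+V$, where $V$ collects the terms in which some $a_i$ is differentiated:
$$V=\gamma\sum_i\big[w_i(1+\tanh g_i)-R_i\big]\nabla_ga_i.$$
Every term of $U$ is coordinatewise nonnegative. This includes the contribution of the next block, which enters through $h(g_B)$.

By (8), at most one product $R_i\nabla_ga_i$ is nonzero. So $\|V\|\le C\gamma$, with $C$ independent of $\gamma$. Also $V_l=0$ if $|m_l|\ge1$, because $h'$ then vanishes in every $a_i$ that depends on $m_l$. Put $\alpha=\tanh'(1)\tanh'(4)$ and choose $\gamma$ so that $\|V\|\le\alpha/2$.

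Take the first block whose last $g$-variable is at most $1$. In this block $g_0>1$. If some $g_l<-1$, the last term of (7) gives $\|U\|\ge1/\sqrt2$, and we are done.

Otherwise descend the tree from the root:

- If $g_v\le1$, go left.
- If $g_v\ge2^\nu+1$, go right.
- In the remaining case, stop.

Every visited interval has weight one. If we stop at $v$, then $U_v\ge\rho_\nu'(g_v)=1$. If we reach a leaf $i$, then $g_{i-1}>1$ and $|g_i|\le1$, so
$$U_i\ge\tanh'(1)\big[\tanh'(m_i)+\gamma a_i+\gamma(1-a_i)\psi'(m_i)\big].$$
For $|m_i|\le4$ this gives $U_i+V_i\ge\alpha/2$. For $|m_i|>4$ we have $\psi'(m_i)=1$ and $V_i=0$, so $U_i+V_i\ge\gamma\tanh'(1)$.

**Part 3.** Here $a_j=0$. Apart from its role in $m_j$, the variable $g_j$ appears only in $\theta_j$, $\rho_\nu(g_j)$, $h(g_j)$, $(g_j^-)^2$ and $a_j\tanh g_j$. Each has zero $g_j$-derivative at this point. Apart from its role in $m_j$, the variable $o_j$ appears only in $a_j\psi(o_j)$, which has zero $o_j$-derivative. Since $\tanh'(0)=1$, the two partial derivatives agree.

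If $o_j=0$, then $m_j=0$, so the derivatives through $\psi(m_j)$ and through every $a_i$ vanish. What remains is $w_jh(g_{j-1})\in[0,1]$. The same calculation applies at each $l>j$, where $h(g_{l-1})=0$. ∎

### C.2 The hard function

Stage $j$ has a spread coordinate $s_j$, stiff coordinates $b_j$ and $c_j$ of mass one, and stiff coordinates $y_{j,1},\dots,y_{j,k}$ of mass $1/k$ with mean $\bar y_j$. Its total mass is four. Set
$$g_j=b_j-c_j,\qquad o_j=\tfrac12(3c_j+\bar y_j),\qquad Q_j=Q(y_{j,1},\dots,y_{j,k},c_j).$$
With $\chi(x)=x/\sqrt{1+\|x\|^2}$, define
$$F=\sum_{j=1}^JQ_j-\sum_{\text{blocks}}\Big\{\delta P(g,o)+\tfrac12\big[P\big(g+\chi(\delta(s-b)),o\big)-P(g,o)\big]\Big\}.\tag{9}$$
In each summand, $g$, $s$ and $b$ are restricted to the $B+1$ indices of that block. For the first block we put $s_0-b_0=0$.

The finite difference in (9) has little curvature in $s$, yet it makes the gradients in $s$ and $b$ equal when $s=b$.

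**Lemma C.2 (Regularity).** The loss $f(W)=F(z(W))$ is spectrally $L_0$-smooth with $L_0=C\log^2r$. Also $f(0)-\inf f\le CK\log^2r$.

*Proof.* The linear maps from $z$ to $g$, $o$ and $\delta(s-b)$ have bounded norm with respect to $\|\cdot\|_\circ$. The map $\chi$ has bounded first and second derivatives. In the chain rule, its second derivative multiplies only $\nabla_gP$.

Lemma C.1(1) therefore makes each block summand $Cp^2$-smooth. Each stage enters at most two summands, and $\sum_jQ_j$ is $4$-smooth by (5). Lemma A.1 gives the first claim.

We have $F(0)\le0$. By (5), $o_j^2\le8k(k+1)Q_j\le16Q_j/\delta$, so $Q_j-\delta|o_j|\ge-4\delta$. Each finite difference in (9) is at most $Cp^2$, because $\|\chi\|\le1$. Since $\delta B\le1$,
$$F\ge-K\big(4\delta B+C\delta pB+Cp^2\big)\ge-CKp^2.\qquad∎$$

For $1\le j\le J$ and $0\le l\le k+1$, let $\mathcal Z_{j,l}$ be the tie space in which:

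- $s=b$, and all coordinates of stages after $j$ vanish;
- if $l\le k$, also $y_{j,l+1}=\dots=y_{j,k}=c_j=b_j$.

For $l=k$ the second condition reads $c_j=b_j$. Put $\mathcal Z_{0,k+1}=\{0\}$. In lexicographic order these spaces form an increasing chain.

**Lemma C.3 (Slow progress).**

1. The map $\nabla f$ sends each space in the chain, except the last, into the next one. It sends the last into itself.
2. On $\mathcal Z_{j-1,k+1}$, the part of $\nabla f$ belonging to stages $j,\dots,J$ has Frobenius norm at most $\delta$.
3. On $\mathcal Z_{J,k}$, we have $\|\nabla f\|_*\ge c_0:=c_1/\sqrt8$.

*Proof.* When $s=b$, we use $\chi(0)=0$ and $D\chi(0)=I$ to obtain
$$\partial_{s_j}F=\partial_{b_j}F=-\tfrac\delta2\,\partial_{g_j}\mathcal P,$$
$$\partial_{c_j}F=\partial_{c_j}Q_j+\delta\,\partial_{g_j}\mathcal P-\tfrac{3\delta}2\,\partial_{o_j}\mathcal P,\qquad k\,\partial_{y_{j,l}}F=k\,\partial_{y_{j,l}}Q_j-\tfrac\delta2\,\partial_{o_j}\mathcal P.$$
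In particular, the gradient again has equal $s$- and $b$-coordinates.

On $\mathcal Z_{j,l}$ with $l\le k$, we have $g_j=0$, so Lemma C.1(3) applies. The gradient vanishes after stage $j$, and $\mathcal P$ contributes the same amount to every coordinate of stage $j$. Among the tied coordinates, $Q_j$ contributes only to the first. So the gradient lies in $\mathcal Z_{j,l+1}$.

On $\mathcal Z_{j-1,k+1}$, we also have $o_j=0$ and $\nabla Q_j=0$. All gradient coordinates of stage $j$ then equal one number in $[-\delta/2,0]$. So the gradient lies in $\mathcal Z_{j,0}$. As the stage has mass four, its part has norm at most $\delta$.

On $\mathcal Z_{J,k}$ we have $g_J=0$. Lemmas A.1 and C.1(2) give $\|\nabla f\|_*\ge\sqrt{r/2}\cdot\delta c_1/2=c_0$. ∎

### C.3 Proof of Theorem 2.1

**Scaling.** The final loss is $\alpha f(\omega W)$, where now $\alpha$ and $\omega$ are defined by $\alpha\omega c_0=16\varepsilon$ and $\alpha\omega^2L_0=L$. By Lemma C.2, its initial gap is at most $CK\varepsilon^2\log^4r/L$.

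We may therefore take $K=\lfloor c_2\kappa/\log^4r\rfloor\ge1$ for a small absolute constant $c_2$. The construction uses $4rJ\le r^{3/2}\kappa$ columns. We continue with the unscaled $f$, whose permitted noise level is $\sigma_0=c_0\sigma/(16\varepsilon)$.

**The exact oracle.** By Lemmas A.2 and C.3(1), each query advances at most one place in the chain. After $T\le Jk$ queries, the output satisfies $z(W)\in\mathcal Z_{J,k}$. Hence $\|\nabla f(W)\|_*\ge c_0$.

**The noisy oracle.** Let $\sigma>0$. For a matrix $V$, define
$$\operatorname{rare}(V)=\begin{cases}V/\pi&\text{with probability }\pi=\|V\|^2/(\|V\|^2+\sigma_0^2/2),\\0&\text{otherwise.}\end{cases}$$
This has mean $V$ and variance at most $\sigma_0^2/2$.

Let $j(W)$ be the last stage on which $z(W)$ is nonzero, with $j(W)=0$ if there is none. Let $V$ be the part of $\nabla f(W)$ on later stages. The oracle returns $\nabla f(W)-V+\operatorname{rare}(V)$.

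Suppose all responses so far lie in $\mathcal Z_{j,k+1}$. By Lemmas A.2 and C.3, the next response also lies there, except with probability at most $2\delta^2/\sigma_0^2$. In the exceptional case it lies in $\mathcal Z_{j+1,k+1}$.

If $T\le Jr\sigma_0^2/4$, the expected number of stages opened is at most $J/2$. By Markov's inequality, with probability at least $1/2$ the output has $z(W)\in\mathcal Z_{J-1,k+1}$. Then $\|\nabla f(W)\|_*\ge c_0$.

**Conclusion.** Use whichever oracle gives the larger bound. Since $J\ge K\sqrt r/2$ and $k\ge r^{1/4}/2$, the quantity $\max\{Jk,\ Jr\sigma_0^2/4\}$ is at least the right side of (2). After scaling, the expected gradient norm is at least $8\varepsilon$. ∎

### C.4 Proof of Theorem 2.3

Keep $f$, and call the oracle just chosen $G^0$. Its variance is at most $\sigma_0^2/2$. Let $R_0=\omega R$ be the unscaled query radius.

Relabel the chain as $\mathcal Z_0\subset\dots\subset\mathcal Z_{M-1}$, and let $\mathcal Z_M$ be the space of all $z$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal Z_t$. For $t<M$, let $\mathcal C_t$ be the associated labeled partition, viewed in the permuted coordinates. It determines $\Pi_0,\dots,\Pi_t$.

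**The oracle.** Fix $\zeta>0$. Let $t(W)$ be the largest $t$ with $\|(\Pi_t-\Pi_{t-1})W\|>\zeta$, or zero if there is none. Return
$$G^0(\Pi_{t(W)}W)+\operatorname{rare}\big(\nabla f(W)-\nabla f(\Pi_{t(W)}W)\big),$$
with independent randomness in the two terms. This satisfies Assumption 2.2.

The argument of the second term has norm at most $L_0\zeta\sqrt M$. Choose $\zeta$ so that
$$2TML_0^2\zeta^2/\sigma_0^2\le1/8,\qquad L_0\zeta\le c_0/2.$$
With probability at least $7/8$, the second term is then zero at all $T$ queries.

**An ideal run.** Maintain an index $\tau$, initially zero, and reveal $\mathcal C_\tau$. Answer a query $W$ with $G^0(\Pi_tW)$, where $t$ is defined like $t(W)$ but among indices at most $\tau$. Then increase $\tau$ just enough that $\mathcal Z_\tau$ contains the response.

The oracle $G^0$ is evaluated only in $\mathcal Z_\tau$. By Appendix C.3, with probability at least $1/2$ the final space satisfies $\mathcal Z_\tau\subset\mathcal Z_{J,k}$.

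The $z$-coordinates of each response, and hence the new $\tau$, are determined by $W$, the old partition and the oracle's randomness. The response itself is then determined by the new partition. By induction, given the history, the permutation is uniform among those consistent with $\mathcal C_\tau$.

**Concentration.** Condition on the history and on the next query or output $W$. The positive entries of a group $A$ form a sample without replacement from one class of $\mathcal C_\tau$. The sum of $W$ over this sample has variance at most $\|W\|^2$. The same holds for the negative entries, so $\operatorname{Var}\langle E_A,W\rangle\le4R_0^2$.

The conditional mean of the coordinate vector $z(W)$ is obtained by averaging $W$ within classes, so it lies in $\mathcal Z_\tau$. There are $J(k+3)$ groups, and each has $\|E_A\|^2\ge N$. Therefore
$$\mathbb E\|z(W)-\Pi_\tau W\|^2\le4J(k+3)R_0^2/N.$$
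Take $N\ge32(T+1)J(k+3)R_0^2/\zeta^2$. With probability at least $7/8$, this distance is at most $\zeta$ for all queries and for the output.

When that happens and the rare terms vanish, the real and ideal runs coincide. So with probability at least $1/4$, the real output has
$$\|\nabla f(W)\|_*\ge c_0-L_0\zeta\ge c_0/2.$$
After scaling, the expectation is at least $2\varepsilon$. The number of columns is $4NJ$, which is polynomial in the stated quantities. ∎

## D Proof of Theorem 2.2

Put $\rho=\varepsilon/(2L)$ and $\tau=\varepsilon/(2\sqrt r)$. Let $v$ be a convex combination of gradients taken within Frobenius distance $\rho$ of $W$. Spectral smoothness gives
$$\|\nabla f(W)\|_*\le\sqrt r\,\|v\|+L\rho.\tag{10}$$
So it suffices to find such a $v$ with $\|v\|\le\tau$. This is Goldstein stationarity [14].

Note that $f$ is also $L$-smooth in the Frobenius norm. Both algorithms below start at zero and stay in the span of their gradients, so both are pooling.

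### D.1 Exact values and gradients

We alternate gradient steps with Wolfe's conjugate subgradient steps [15]. An epoch starts at a point $y_0$, with $v_0=q_0=\nabla f(y_0)$. For $i=0,1,\dots$:

1. If $\|v_i\|\le\tau$, output $y_0$.
2. Put $x=y_i-q_i/L$ and $\varphi(t)=f(x-tv_i/\|v_i\|)+t\|v_i\|/2$.
3. If $\varphi(\rho)\le\varphi(0)$, take $t=\rho$. Otherwise bisect $[0,\rho]$, keeping an interval $[t,t']$ with $\varphi(t)\le\varphi(0)<\varphi(t')$, until $t'-t\le\tau/(4L)$.
4. Set $y_{i+1}=x-tv_i/\|v_i\|$ and $q_{i+1}=\nabla f(y_{i+1})$.
5. If $f(y_{i+1})\le f(y_0)-\rho\tau/2$, start a new epoch at $y_{i+1}$. Otherwise let $v_{i+1}$ be the shortest vector on the segment $[v_i,q_{i+1}]$.

Each iteration costs $O(\log r)$ evaluations. There are at most $1+2\Delta/(\rho\tau)=1+8\sqrt r\kappa$ epochs.

**Correctness.** Since $\|q_i\|\ge\|v_i\|>\tau$, each of the two moves lowers $f$ by at least $\tau/2$ times its length. While the epoch continues, the points $y_i$ therefore stay within distance $\rho$ of $y_0$. By (10), any output has $\|\nabla f(y_0)\|_*\le\varepsilon$.

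**Length of an epoch.** If the epoch continues, then bisection was used. The derivative $\varphi'$ is positive somewhere in $[t,t']$, so $\varphi'(t)\ge-\tau/4$. This gives $\langle q_{i+1},v_i\rangle\le\frac34\|v_i\|^2$.

Let $A_i=\max\{\|q_i\|,\|q_{i+1}\|\}$. Giving weight $\|v_i\|^2/(16A_i^2)$ to $q_{i+1}$ shows that
$$\|v_{i+1}\|^2\le\|v_i\|^2-\frac{\|v_i\|^4}{64A_i^2},\qquad\text{so}\qquad\frac1{\|v_{i+1}\|^2}\ge\frac1{\|v_i\|^2}+\frac1{64A_i^2}.$$
Suppose $v_{j+1}$ is defined. The gradient steps have then lowered $f$ by less than $\rho\tau/2$, so $\sum_{i\le j}\|q_i\|^2\le L\rho\tau$ and $\sum_{i<j}A_i^2\le2L\rho\tau$. By Cauchy–Schwarz,
$$\frac1{\tau^2}>\frac1{\|v_j\|^2}\ge\frac{j^2}{128L\rho\tau}.$$
Thus $j^2<128\sqrt r$. Each epoch has $O(r^{1/4})$ iterations, which proves part 1. ∎

### D.2 Stochastic gradients

We use the online-to-nonconvex conversion [16] with an optimistic learner [17]. Put
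$$\bar\sigma=2\sigma+L\rho,\qquad M=\lceil16\bar\sigma^2/\tau^2\rceil,\qquad d=\rho/M,\qquad\eta=\frac{d}{\bar\sigma\sqrt M}.$$
Let $\Psi(S)=\max_{\|D\|\le d}\{\langle S,D\rangle-\|D\|^2/(2\eta)\}$. This function is convex and $\eta$-smooth, and $\nabla\Psi(S)$ is the projection of $\eta S$ onto the ball of radius $d$.

An epoch starts at $W_0$ with one sample $G_0$ there and with $S_0=0$. For $t=1,\dots,M$, set
$$D_t=\nabla\Psi(S_{t-1}-G_0),\qquad W_t=W_{t-1}+D_t,\qquad S_t=S_{t-1}-G_t,$$
where $G_t$ is sampled at a uniformly random point of the segment $[W_{t-1},W_t]$. The next epoch starts at $W_M$.

All these points lie within $\rho$ of $W_0$. Hence
$$\mathbb E\|G_t-G_0\|^2\le\bar\sigma^2,\qquad\mathbb E\langle G_t,D_t\rangle=\mathbb E[f(W_t)-f(W_{t-1})].$$
Smoothness and convexity of $\Psi$ at the point $S_{t-1}-G_0$ give
$$\Psi(S_t)\le\Psi(S_{t-1})-\langle G_t,D_t\rangle+\tfrac\eta2\|G_t-G_0\|^2.$$
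Also $\Psi(0)=0$ and $\Psi(S_M)\ge d\|S_M\|-d^2/(2\eta)$.

Let $v$ be the mean of the true gradients at the $M$ sampled points. Then $\mathbb E\|S_M\|\ge M\,\mathbb E\|v\|-\sigma\sqrt M$. Summing over $t$ gives
$$\mathbb E[f(W_M)-f(W_0)]\le-\rho\,\mathbb E\|v\|+\frac{2\rho\bar\sigma}{\sqrt M}\le-\rho\,\mathbb E\|v\|+\frac{\rho\tau}2.$$
Run $\lceil2\Delta/(\rho\tau)\rceil=\lceil8\sqrt r\kappa\rceil$ epochs and output the start of a uniformly chosen one. For that epoch $\mathbb E\|v\|\le\tau$, so (10) gives $\mathbb E\|\nabla f\|_*\le\varepsilon$. Each epoch uses $M+1=O\big(r(1+\sigma^2/\varepsilon^2)\big)$ queries, which proves part 2. ∎
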